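# Logarithmically Many Contexts Generically Identify the Effects of Changing Variables under Shifting Finite-State Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent mechanism changes can orient a causal graph when no variable is hidden. We show that they can also remove hidden confounding. In our setting, each of $d$ continuous variables has an exogenous hidden state with at most $s$ values. These states may be arbitrarily dependent, and their marginal distributions must vary sufficiently across contexts. For almost all mechanisms under a Gaussian Process prior, every model that reproduces the context distributions with the *fewest mechanisms* gives the correct causal effect of every set of variables whose mechanisms change. Two regimes per changing variable suffice, and no graph, proxy or label of the changes is needed. If all variables change, the graph is identified as well. When changes are independent and occur with probabilities bounded below, $O(s+\log d)$ contexts suffice with high probability, and this order is optimal. These results concern exact distributions. For Lipschitz mechanisms we also give a consistent estimator.

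## 1 Introduction

If a treatment and its outcome share a hidden cause, their joint distribution generally does not determine the effect of the treatment [2, 3]. Data from several contexts carry more information. Mameche, Kaltenpoth and Vreeken [1] describe such data by giving each variable its own partition of the contexts, with one mechanism per group. They argue that when the partitions are independent, the most succinct model is the causal one. Their theory assumes causal sufficiency, and they leave latent confounding open. Later work uses mechanism shifts to *detect* confounding [10–12]. We ask whether the most succinct model also *corrects* for it.

As an example, consider a dose $X$, an outcome $Y$, and an unrecorded binary risk factor $U$ that affects both. We observe four hospitals. Two follow one dosing guideline and two follow another, and we are not told which. Each hospital has a different share of high-risk patients.

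Fitting the hospitals separately takes eight conditional densities. The true model takes six: four for the dose, one per guideline and risk level, and two for the outcome. We show that, for generic mechanisms, no model takes fewer than six. Moreover, every model that takes six predicts $P(Y\mid do(X))$ correctly in each hospital.

With $d$ variables, the hidden state may have $s^d$ values and a new joint distribution in every context, and there may be exponentially many combinations of regimes. Logarithmically many contexts show almost none of these combinations. Typically, no two of them differ in just one mechanism. The conclusion of the example nevertheless holds.

We make four contributions, all for generic mechanisms and finite, exogenous hidden states.

- If the hidden states shift sufficiently, every model with the fewest mechanisms gives the correct effects of all changing variables (Theorem 3.1). Competing models need not be generic or have independent changes.
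- If moreover all variables change, the graph is identified. Under an added structural and spanning condition, so are the partitions, the confounded sets and the numbers of hidden states (Theorem 3.2).
- Under independent changes with probabilities bounded below, $O(s+\log d)$ contexts suffice for the effects (Theorem 3.3).
- This order cannot be improved (Theorem 3.4).

All proofs are in Appendix A.

## 2 Causal Model and Assumptions

We observe $X=(X_1,\dots,X_d)\in[0,1]^d$, with $d\ge2$, in a finite set $\mathcal C$ of contexts. We write $p^c$ for the density in context $c$ and $[n]=\{1,\dots,n\}$.

### 2.1 Problem Setting and Problem Statement

Given a DAG $G$, a *mechanism* for $X_i$ is a measurable conditional density $f(x_i\mid x_{\mathrm{pa}_i})$, which we abbreviate to $f(x)$. A *model* $M$ consists of

- a DAG $G$,
- for each variable, a finite list of mechanisms $f_{i,1},\dots,f_{i,n_i}$,
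- for each context, a probability distribution $w^c$ on $[n_1]\times\dots\times[n_d]$.

A unit in context $c$ draws an unobserved index vector $v\sim w^c$ and then generates each $X_i$ from $f_{i,v_i}$. Dependence between the indices is hidden confounding. The observational and interventional densities are

$$p^c(x)=\sum_v w^c(v)\prod_{i} f_{i,v_i}(x),\qquad p^c(x_{-I}\mid do(x_I))=\sum_v w^c(v)\prod_{i\notin I} f_{i,v_i}(x). \tag{1}$$

If every $w^c$ is a point mass, we recover the partition structure of [1]. All models of the form (1) compete to explain the data. The assumptions below apply only to the true model $M^*$.

**Assumption 1 (Changing Mechanisms with Hidden States).** The true graph is a DAG $G^*$. Each $X_i$ has a partition $\Pi_i$ of $\mathcal C$ into $k_i\ge1$ groups, with labels $a_i(c)\in[k_i]$, and a hidden state $U_i\in[s_i]$. In context $c$, the vector $U$ has some law $\mu^c$, and $X_i$ follows the mechanism $f_{i,(a_i(c),U_i)}$.

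Thus $n_i=k_is_i$, and $w^c$ is the law of $(a_i(c),U_i)_{i\in[d]}$. We put $s=\max_i s_i$ and call $J=\{i:k_i\ge2\}$ the set of *changing variables*.

**Problem Statement (Informal).** *Given only the densities $p^c$, find the effects of interventions on the changing variables, in every context.*

### 2.2 Variation across Contexts

Let $\mu^c_l\in\mathbb R^{s_l}$ be the law of $U_l$ in context $c$.

**Assumption 2 (Spanning Contexts).** For all $i\ne l$ and all groups $\pi\in\Pi_i$ and $\pi'\in\Pi_l$, the vectors $\mu_l^c$ with $c\in\pi\cap\pi'$ span $\mathbb R^{s_l}$.

Without hidden states, this says that any two groups of different variables intersect. That is the kind of coupon-collector event used in [1, Theorem 3.3]. The assumption involves only pairs of partitions and single hidden states, so it leaves the dependence between hidden states unrestricted.

### 2.3 Gaussian Process Functional Model

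We make "generic" precise using logistic Gaussian Processes (GPs) [23].

**Assumption 3 (Generic Mechanisms).** Each true mechanism has the form

$$f_{i,v}(x_i\mid x_{\mathrm{pa}_i})=\frac{\exp g_{i,v}(x_i,x_{\mathrm{pa}_i})}{\int_0^1\exp g_{i,v}(y,x_{\mathrm{pa}_i})\,dy}.$$

The $g_{i,v}$ are GPs with continuous paths, independent of each other and of the contexts. The law of each has full support in the continuous functions on its cube.

The RBF kernel qualifies [24, 25], with any continuous mean and any positive amplitude. Our results therefore cover arbitrarily small random perturbations of any positive continuous mechanisms. We do not assume additive noise.

## 3 Learning Causal Effects under Independent Changes

### 3.1 Measuring the Complexity of a Model

Mechanisms are infinite-dimensional, whereas the weights $w^c$ are finitely many numbers. We therefore score a model by its number of mechanisms,

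$$L(M)=\sum_{i=1}^d n_i .$$

For an unconfounded partition model this is $\sum_i|\Pi_i|$, the count that motivates the description length in [1].

**Problem Statement (Formal).** *Among all models of the form (1) that reproduce every $p^c$ almost everywhere, find a model $\widehat M$ that minimizes $L$.*

We call such a model a *minimizer*.

### 3.2 Identifiability Results

**Theorem 3.1 (Identification of causal effects).** *Let Assumptions 1–3 hold. With probability one over the mechanisms, $M^*$ is a minimizer, and every minimizer satisfies*

$$\widehat p^{\,c}(x_{-I}\mid do(x_I))=p^c(x_{-I}\mid do(x_I))$$

*for all $I\subseteq J$, all $c\in\mathcal C$ and almost all $x$.*

The graph may be complete and every pair of variables may be confounded. Variables outside $J$, including the outcomes of interest, keep the same mechanisms in all contexts.

The proof treats an intervention as a derivative. Adding $\varepsilon$ to the values of all mechanisms of $X_i$ changes the density in (1) by exactly $\varepsilon$ times the density under $do(x_i)$. Genericity lets us carry this differentiation over to any other model that fits the data. If that model absorbed part of the derivative in a downstream mechanism, its second derivative would contain a nonzero cross term. A minimizer has no spare mechanisms with which to cancel this term.

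When all variables change, we also recover the structure. For the hidden part we need one more condition.

**Assumption 4 (Confounder Structure).** There is a family $\mathcal E$ of subsets of $[d]$, each of size at least two, and hidden variables $H_e\in[r_e]$ with $r_e\ge2$, such that $U_i=(H_e)_{e\in\mathcal E,\,e\ni i}$. The joint law of the $H_e$ has full support in every context. For all $i\ne l$, $\pi\in\Pi_i$ and $\pi'\in\Pi_l$, the laws of $(U_i,U_l)$ for $c\in\pi\cap\pi'$ span all real functions on their common support.

**Theorem 3.2 (Identification of the graph and the confounders).** *Let Assumptions 1–3 hold with $J=[d]$. Then, with probability one:*

1. *Every minimizer has graph $G^*$, after deleting the edges on which its mechanisms do not depend (up to null sets).*
2. *If Assumption 4 also holds, any minimizer determines the partitions $\Pi_i$, the family $\mathcal E$ and the numbers $r_e$. It also determines the true mechanisms and the laws $\mu^c$, up to renaming the groups and the values of each $U_i$.*

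We next show that independent changes produce spanning contexts quickly.

**Assumption 5 (Independent Changes).** The contexts $(a_1,\dots,a_d,\mu)$ are drawn i.i.d., with mutually independent components. Each label of each variable has probability at least $\rho>0$. For each $l$ and each proper linear subspace of $\mathbb R^{s_l}$, the vector $\mu_l$ lies outside that subspace with probability at least $\delta>0$.

If $\mu_l$ has a density on the simplex, we can take $\delta=1$. If it is drawn from a finite spanning set whose members each have probability at least $\rho$, we can take $\delta=\rho$.

**Theorem 3.3 (Identifiability from few contexts).** *Let Assumptions 1, 3 and 5 hold, let $0<\eta<1$, and suppose that*

$$|\mathcal C|\ \ge\ \frac{2}{\delta\rho^2}\Big(s+\log\frac{d^2}{\rho^2\eta}\Big).$$

*Then with probability at least $1-\eta$, Assumption 2 and the conclusion of Theorem 3.1 hold. If $J=[d]$, so does part 1 of Theorem 3.2.*

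The bound does not depend on the degrees of the graph or on the number of joint hidden states.

### 3.3 Lower Bounds

**Theorem 3.4 (Necessity of changes).** *Let Assumptions 1 and 3 hold for the graph $X_1\to X_2$, with a common hidden state $U_1=U_2\in[s]$, $s\ge2$, whose law $\mu^c$ is strictly positive in every context. Suppose that*

1. *$X_1$ has the same label in all contexts, or*
2. *the pairs $(a_1(c),\mu^c)$ take fewer than $s$ distinct values.*

*Then almost surely there is a second model with the same graph, partitions, hidden cardinality and observed densities, and with positive continuous mechanisms, that has a different $p^c(x_2\mid do(x_1))$ for some $c$.*

For even $d$, take $d/2$ independent copies of this pair. Assign labels by fair coins and draw the hidden laws uniformly from the simplex. Assumption 5 then holds with $\rho=1/2$ and $\delta=1$.

If $|\mathcal C|<s$, case 2 always applies. If $|\mathcal C|\le\log_2d$, case 1 applies to some copy with probability

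$$1-(1-2^{1-|\mathcal C|})^{d/2}\ge1-e^{-1}.$$

In this setting, the number of contexts needed to identify all effects is therefore $\Theta(s+\log d)$.

### 3.4 Estimating Effects from Samples

**Corollary 3.5 (Consistency).** *Let Assumptions 1–3 hold, and suppose the true mechanisms are $B$-Lipschitz for a known $B$. Given $N$ i.i.d. samples per context, consider the models with $B$-Lipschitz mechanisms whose distribution functions are uniformly within $N^{-1/4}$ of the empirical ones. Choose any such model with the smallest $L$. Almost surely, its interventional densities for all $I\subseteq J$ converge uniformly to the true ones as $N\to\infty$.*

## 4 Related Work

Independence of mechanisms [4] underlies several methods for causal discovery from multiple contexts [5–7]. We take the per-variable partitions, the idea of counting functions and the coupon-collector viewpoint from Mameche et al. [1]. They use additive-noise GPs and a GP description length, whereas we use general conditional densities and the count itself.

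With hidden variables, multiple contexts identify equivalence classes of graphs [8, 9] and reveal confounding or selection [10–12]. These results do not determine a confounded effect. Kivva et al. [13] do identify such an effect from two environments, in a linear treatment–outcome model in which a single parameter changes.

Other work identifies effects through proxies of the confounder [14, 15] or through mixture decompositions [18]. Saha et al. [16] treat a categorical confounder given several proxies or treatments. Gordon et al. [17] treat one global categorical confounder, given a known sparse graph with sufficiently many variables.

The closest precedents for our two-variable example are in econometrics. Hu [19] and Hu and Shum [20] identify hidden states through eigendecompositions. With known guideline labels, the example is close to their setting. Henry et al. [21] show that shifting mixture weights alone give only partial identification, and case 1 of Theorem 3.4 is an instance of this ambiguity.

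We are not aware of a published result that identifies joint effects in an unknown, arbitrarily dense, nonparametric confounded model from logarithmically many unlabeled contexts. Viewing a Bayesian network as a multilinear polynomial and differentiating it is due to Darwiche [22]. Our proof uses such derivatives to compare two different models.

## 5 Discussion and Conclusion

For generic mechanisms and sufficiently shifting finite hidden states, the model with the fewest mechanisms gives the correct effect of intervening on any set of changing variables. Under independent changes, hidden confounding adds a term linear in $s$ to a logarithmic number of contexts.

The result has limits. Hidden states must be finite and not caused by observed variables, and their distributions must vary, so a stationary confounder is not covered. Genericity excludes exact coincidences and gives no guarantee for a prescribed parametric family. We give no convergence rate or efficient algorithm, and we make no claim about the GP description length of [1].

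## A Theory

### A.1 Background

We use two standard facts.

**(F1)** A Gaussian measure with full support on a separable Banach space has a dense Cameron–Martin space. Translations by elements of that space preserve null sets [24, Sections 2.4 and 3.6].

**(F2)** A *derivation* of a field $K$ is an additive map $\partial:K\to K$ with $\partial(\alpha\beta)=\alpha\,\partial\beta+\beta\,\partial\alpha$. Let $K$ be a finitely generated extension of a field $F$ of characteristic zero. If $t_1,\dots,t_n\in K$ are algebraically independent over $F$, then some derivation of $K$ vanishes on $F$ and has $\partial t_1=\dots=\partial t_n=1$ [26, Chapter VIII, §5].

**Notation.** Parents and descendants refer to $G^*$, and each node counts as its own descendant. We write $p^c(x_S)$ for a marginal density and $w_l^c\in\mathbb R^{n_l}$ for the $l$-th marginal of $w^c$. Assumption 2 implies:

$$\text{for } i\ne l \text{ and each } \pi\in\Pi_i,\ \text{ the vectors } w_l^c \text{ with } c\in\pi \text{ span } \mathbb R^{n_l}. \tag{2}$$

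For $S\supseteq\mathrm{pa}_i\cup\{i\}$ and $v\in[n_i]$, put

$$B^c_{i,S,v}(x_S)=\sum_{v':\,v'_i=v}w^c(v')\int\prod_{j\ne i}f_{j,v'_j}(x)\,dx_{[d]\setminus S}.$$

This function does not involve the mechanisms of $X_i$, and

$$p^c(x_S)=\sum_vf_{i,v}(x)\,B^c_{i,S,v}(x_S),\qquad p^c(x_{S\setminus i}\mid do(x_i))=\sum_vB^c_{i,S,v}(x_S). \tag{3}$$

If instead $S$ contains no descendant of $i$, integrating out those descendants shows that $p^c(x_S)$ does not involve the mechanisms of $X_i$, and that

$$p^c(x_S\mid do(x_i))=p^c(x_S). \tag{4}$$

**Evaluation points.** Let $n=1+\max_ln_l$ and consider points $z=(x,y_2,\dots,y_n)\in[0,1]^{d+n-1}$. Put $x^{l,1}=x$. For $q\ge2$, let $x^{l,q}$ be $x$ with its $l$-th coordinate replaced by $y_q$. For $l\in S$, define three matrices with rows indexed by contexts:

- $P_{S,l}$ has entries $p^c(x^{l,q}_S)$ for $q\le n_l$.
- $P^+_{S,l}$ has the same entries for $q\le n_l+1$.
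- For $i\in S\setminus\{l\}$, $D^i_{S,l}$ has the values of $p^c(x_{S\setminus i}\mid do(x_i))$ at $x^{l,q}$ for $q\le n_l$.

### A.2 Generic Properties of the Mechanisms

Throughout this section, Assumptions 1 and 3 hold and the weights $w^c$ are fixed.

**Lemma A.1.** *Let $\Psi$ be a fixed real polynomial in finitely many point values of the mechanisms and of marginals of the densities (1). If $\Psi\ne0$ for some positive continuous mechanisms, then $\Psi\ne0$ almost surely.*

*Proof.* View $\Psi$ as a function of $g=(g_{i,v})$, and let $\gamma$ be the law of $g$. The function $\Psi$ is built from exponentials, products, integrals, evaluations and inverses of positive continuous functions. It is therefore continuous in the supremum norm and real-analytic along every line. It is not identically zero, since $g=\log f$ yields any positive continuous mechanism $f$.

By (F1), choose a countable subset $\mathcal H$ of the Cameron–Martin space that is dense in the whole space. For $h\in\mathcal H$, let $Z_h=\{g:\Psi(g)=0,\ \Psi(g+h)\ne0\}$. By continuity, these sets cover $\{\Psi=0\}$.

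By analyticity, each line parallel to $h$ meets $Z_h$ in a countable set. Fubini's theorem gives $\int\gamma(Z_h+\tau h)\,d\tau=0$. Hence $\gamma(Z_h+\tau h)=0$ for some $\tau$, and $\gamma(Z_h)=0$ by (F1). ∎

**Lemma A.2 (Ranks).** *Let Assumption 2 hold as well. Almost surely, for almost all $z$ and all $S\ni l$:*

*(a) $P_{S,l}$ has rank $n_l$.*

*(b) $P^+_{S,l}$ has rank $n_l+1$ if $l$ is a parent of some $i\in J\cap S$.*

*(c) $P^+_{S,l}$ has rank $n_l+1$ if, for some $i\in J\setminus S$, the node $l$ is the only descendant of $i$ in $S$.*

*(d) $[P_{S,l},\,D^i_{S,l}]$ has rank $2n_l$ for every $i\in J\cap S$ with $i\ne l$.*

*Proof.* Fix $z$ with distinct coordinates. By Lemma A.1 applied to a minor, and by Fubini's theorem, it suffices to give positive continuous mechanisms that attain each rank.

A positive continuous conditional density can take any prescribed positive values at finitely many distinct points. Choose densities $\varphi_0,\dots,\varphi_{n_l}$ on $[0,1]$ such that $\varphi_v$ equals $q^v$ at the $l$-th coordinate of $x^{l,q}$, for $q\le n_l+1$. Unless stated otherwise, we take $f_{l,v}=\varphi_{v-1}$ for $v\in[n_l]$ and make all other mechanisms uniform. Each case below ends with a Vandermonde matrix.

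(a) Row $c$ is $R^c=\big(\sum_vw_l^c(v)q^{v-1}\big)_q$. By (2), these rows span $\mathbb R^{n_l}$.

(b) Give $X_i$ in group 2 a mechanism that depends only on $(x_i,x_l)$ and equals $q$ at $x^{l,q}$. By (2), the rows from group 1 span the vectors $(q^{v-1})_q$, and those from group 2 span the vectors $(q^v)_q$, for $v\in[n_l]$. Together they have rank $n_l+1$.

(c) Take a directed path from $i$ to $l$. All its nodes except $l$ lie outside $S$. Give $X_i$ the density $x_i+\frac12$ in group 2, so that its mean differs between groups 1 and 2.

Give each intermediate node the mechanism $1+(t-\frac12)(t'-\frac12)$, where $t'$ is its own value and $t$ that of its predecessor on the path. The conditional mean is $\frac12+(t-\frac12)/12$. The predecessor of $l$ therefore has different means $\xi_1\ne\xi_2$ in the two groups.

Finally put $f_{l,v}=(1-t)\varphi_{v-1}+t\varphi_v$, where $t$ is the value of that predecessor. By (2), the functions $p^c(x_S)$ span $(1-\xi_a)\varphi_{v-1}+\xi_a\varphi_v$ for $a=1,2$ and all $v$. Hence they span $\varphi_0,\dots,\varphi_{n_l}$.

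(d) Give $X_i$ in group $a$ a density that ignores its parents and equals $a$ at $x_i$. Row $c$ is then $(a_i(c)R^c,R^c)$. By (2), the rows span all vectors $(R,R)$ and $(2R,R)$, and hence $\mathbb R^{2n_l}$. ∎

For each $i$, let $b_i(z)$ be the finite list consisting of

- the weights $w^c(v)$ and the values $f_{j,v}(x)$ for $j\ne i$,
- the values of all $B^c_{i,S,v}$ at all points $x^{l,q}$,
- the values at these points of all $p^c(x_S)$ for which $S$ contains no descendant of $i$.

No entry of $b_i(z)$ involves the mechanisms of $X_i$. The next lemma lets us handle competitors whose weights depend on the true mechanisms.

**Lemma A.3 (Algebraic independence).** *Almost surely, the following holds for every $i$ and every finite set $\Omega\subset\mathbb R$ simultaneously. For almost all $z$, the numbers $f_{i,1}(x),\dots,f_{i,n_i}(x)$ are algebraically independent over $\mathbb Q(b_i(z),\Omega)$.*

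*Proof.* Fix $N$ and points $z_1,\dots,z_N$ with distinct $x_i$-coordinates. Condition on the mechanisms of all other variables. This fixes the countable field $F_1=\mathbb Q(b_i(z_1),\dots,b_i(z_N))$.

The $Nn_i$ values of the mechanisms of $X_i$ at these points can be any positive numbers. Applying Lemma A.1 to each nonzero polynomial over $F_1$ shows that they are almost surely algebraically independent over $F_1$. By Fubini's theorem, almost surely this holds for all $N$ and almost all $(z_1,\dots,z_N)$. Fix mechanisms with this property.

Given $\Omega$, let $Z$ be the set of $z$ at which the claim fails. It is Borel, being defined by countably many polynomial conditions. Suppose it has positive measure, and take $N=|\Omega|+1$. Then $Z^N$ contains a tuple whose $Nn_i$ values are algebraically independent over $F_1$.

Over $F_1(\Omega)$, these values have transcendence degree at least $Nn_i-|\Omega|$. But each $z_k$ lies in $Z$, so the degree is at most $N(n_i-1)=Nn_i-|\Omega|-1$. This is a contradiction. ∎

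### A.3 Proof of Theorem 3.1

Fix true mechanisms that satisfy Lemmas A.2 and A.3. Let $\widehat M$ be any model that reproduces the densities, with lists of sizes $\widehat n_l$. Number the variables in a topological order of *its* graph.

Choose $z$ such that

- the conclusions of Lemma A.2 hold,
- the conclusion of Lemma A.3 holds with $\Omega$ the set of weights of $\widehat M$,
- for all $l$ and $q$, the marginals of the two models on $[l]$ agree at $x^{l,q}$.

Almost all $z$ qualify. Write $P_l=P_{[l],l}$ and $T_l=(\widehat f_{l,v}(x))_v$. Define the matrices

$$E_l(c,v)=\sum_{v':\,v'_l=v}\widehat w^c(v')\prod_{j<l}T_{j,v'_j},\qquad Y_l(v,q)=\widehat f_{l,v}(x^{l,q})\quad(q\le n_l).$$

The first column of $Y_l$ is $T_l$. Integrating out the later variables in $\widehat M$ gives

$$P_l=E_lY_l,\qquad E_l\mathbf 1=\big(p^c(x_{[l-1]})\big)_c, \tag{5}$$

where $\mathbf 1$ is the all-ones vector and the marginal on the empty set is 1. The matrix $P^+_{[l],l}$ factors through $E_l$ in the same way.

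**Step 1: Sizes and order.** By (5) and Lemma A.2(a), $\widehat n_l\ge n_l$ for every $l$. Hence $M^*$ is a minimizer.

From now on let $\widehat M$ be a minimizer. Then $\widehat n_l=n_l$ for every $l$, each $E_l$ has full column rank, and each $P^+_{[l],l}$ has rank $n_l$.

Fix $i\in J$. If a parent $l$ of $i$ came after $i$, Lemma A.2(b) would give $P^+_{[l],l}$ rank $n_l+1$. If a descendant of $i$ came before $i$, Lemma A.2(c) would do the same for the first such descendant $l$. Therefore

$$\text{all parents of } i \text{ come before } i, \text{ and no descendant of } i \text{ does.} \tag{6}$$

**Step 2: The intervention as a derivation.** Let $K$ be the field generated over $\mathbb Q$ by the weights of both models, all lists $b_j(z)$, the values $f_{j,v}(x)$ and the entries of all $Y_l$.

By Lemma A.3 and (F2), there is a derivation $\partial=\partial_i$ of $K$ that vanishes on $b_i(z)$ and on the weights of $\widehat M$, and has $\partial f_{i,v}(x)=1$ for all $v$. We apply it to matrices entrywise.

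Equations (3), (4) and (6) describe its action on the data.

- For $l<i$, the entries of $P_l$ belong to $b_i(z)$, so $\partial P_l=0$.
- For $l=i$, we have $\partial\,p^c(x_{[i]})=p^c(x_{[i-1]}\mid do(x_i))=p^c(x_{[i-1]})$.
- For $l>i$, the node $l$ is not a parent of $i$, so $f_{i,v}(x^{l,q})=f_{i,v}(x)$. Hence $\partial P_l=D^i_{[l],l}$ and $\partial^2P_l=0$.

**Step 3: The derivation acts on $\widehat M$ as it does on $M^*$.** We claim that

$$\partial T_i=\mathbf 1,\qquad \partial T_l=0\quad(l\ne i). \tag{7}$$

We use induction on $l$.

For $l<i$, the induction hypothesis gives $\partial E_l=0$. So $E_l\,\partial Y_l=\partial P_l=0$, and full column rank gives $\partial Y_l=0$.

For $l=i$, again $\partial E_i=0$. The first column of (5) and Step 2 give $E_i\,\partial T_i=E_i\mathbf 1$. So $\partial T_i=\mathbf 1$.

For $l>i$, the matrix $E_l$ is linear in $T_i$. By the induction hypothesis, $\partial E_l$ is obtained by replacing $T_i$ with $\mathbf 1$, and $\partial^2E_l=0$. Differentiating (5) once gives

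$$[P_l,\ \partial P_l]=[E_l,\ \partial E_l]\begin{pmatrix}Y_l&\partial Y_l\\0&Y_l\end{pmatrix}.$$

The left side has rank $2n_l$ by Lemma A.2(d). Since $[E_l,\partial E_l]$ has exactly $2n_l$ columns, these columns are linearly independent. Differentiating (5) twice gives

$$0=\partial^2P_l=E_l\,\partial^2Y_l+2\,(\partial E_l)(\partial Y_l).$$

Hence $\partial Y_l=0$, and in particular $\partial T_l=0$. This proves (7).

**Step 4: Effects.** We have the identity

$$\sum_vw^c(v)\prod_jf_{j,v_j}(x)=\sum_v\widehat w^c(v)\prod_j\widehat f_{j,v_j}(x)$$

in $K$. Given $I\subseteq J$, apply the derivations $\partial_i$, $i\in I$, one after another. Each $\partial_i$ deletes the $i$-th factor of every product. This holds on the left by construction and on the right by (7). By (1), the two resulting sides are the densities under $do(x_I)$. They agree for almost all $z$, and hence for almost all $x$. ∎

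### A.4 Proof of Theorem 3.2

Lemma A.3 implies that every nonzero real polynomial in the values $(f_{i,v}(x))_{i,v}$ is nonzero almost everywhere. To see this, take $\Omega$ to be its set of coefficients and adjoin the values one variable at a time. In particular, the mechanisms of each variable are linearly independent, and so are the products $\prod_if_{i,v_i}$.

**Part 1.** Theorem 3.1 with $I=[d]\setminus\{l\}$ gives

$$\sum_vw_l^c(v)f_{l,v}=\sum_v\widehat w_l^c(v)\widehat f_{l,v}\quad\text{almost everywhere}.$$

By (2), the left sides span $V_l=\operatorname{span}_vf_{l,v}$, which has dimension $n_l=\widehat n_l$. So the $\widehat f_{l,v}$ form another basis of $V_l$, and the two lists depend on the same coordinates. By Lemma A.1, the true mechanisms almost surely depend on every parent. This proves part 1.

**Part 2.** Define

$$W^c=\sum_vw^c(v)\,f_{1,v_1}\otimes\dots\otimes f_{d,v_d}\in V_1\otimes\dots\otimes V_d.$$

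Since the products are linearly independent, every minimizer gives this same tensor. Integration over $x_j$ is a linear functional on $V_j$ that equals 1 on each mechanism. Applying it to the other factors determines the marginal tensors $W^c_i\in V_i$ and $W^c_{il}\in V_i\otimes V_l$.

*Hidden states.* Fix $i\ne l$, and let $\zeta$ range over the joint values of the confounders shared by $i$ and $l$. Let $V_i^\zeta$ be the span of the $f_{i,(a,u)}$ with $u$ consistent with $\zeta$, and define $V_l^\zeta$ likewise. By Assumption 4,

$$\operatorname{span}_cW^c_{il}=\bigoplus_\zeta V_i^\zeta\otimes V_l^\zeta .$$

A nonzero product $\phi\otimes\psi$ lies in this space exactly when $\phi\in V_i^\zeta$ and $\psi\in V_l^\zeta$ for a common $\zeta$, because all its components with $\zeta\ne\zeta'$ must vanish. This determines $\bigcup_\zeta V_i^\zeta$, whose maximal linear subspaces are the $V_i^\zeta$.

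Every confounder of $i$ is shared with some $l\ne i$. So if we choose one such subspace for each $l\ne i$ and intersect, the nonzero results are exactly the spaces $V_{i,u}=\operatorname{span}_af_{i,(a,u)}$. The decomposition $V_i=\bigoplus_uV_{i,u}$ is thus determined up to renaming $u$.

*Mechanisms, partitions and laws.* The component of $W_i^c$ in $V_{i,u}$ is $\mu_i^c(u)f_{i,(a_i(c),u)}$, with $\mu_i^c(u)>0$. Normalizing it gives the mechanism. Two contexts share a group of $\Pi_i$ exactly when these mechanisms agree. Applying all the integration functionals to the component of $W^c$ in $\bigotimes_iV_{i,u_i}$ gives $\mu^c(u)$.

*Confounded sets.* For $e\subseteq[d]$ with $|e|\ge2$, join two points of the support of $U$ if they agree in $U_i$ for some $i\in e$. Such a step preserves every $H_{e'}$ with $e'\supseteq e$, and any other single $H_{e'}$ can be changed in one step. The number of connected components is therefore $\prod_{e'\supseteq e}r_{e'}$, where $r_{e'}=1$ for $e'\notin\mathcal E$. Downward induction on $e$ determines every $r_e$, and hence $\mathcal E$. ∎

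### A.5 Proof of Theorem 3.3

Put $m=|\mathcal C|$ and $\beta=\delta\rho^2$. Fix $i\ne l$ and labels $a,b$. Reveal the contexts one at a time, and track the span of the $\mu_l^c$ with $a_i(c)=a$ and $a_l(c)=b$.

While this span is proper, each new context enlarges it with conditional probability at least $\beta$. The probability that it is still proper at the end is therefore at most

$$\Pr[\mathrm{Bin}(m,\beta)<s]\le e^s\big(1-\beta(1-e^{-1})\big)^m\le e^{s-m\beta/2}.$$

Since $k_i\le1/\rho$, there are at most $d^2/\rho^2$ choices of $(i,l,a,b)$. By a union bound, with probability at least $1-\eta$ all labels occur and Assumption 2 holds. The mechanisms are independent of the contexts, so Theorems 3.1 and 3.2 apply conditionally on them. ∎

### A.6 Proof of Theorem 3.4

Write $f_{a,u}(x_1)$ and $h_{b,u}(x_2\mid x_1)$ for the mechanisms of $X_1$ and $X_2$.

**Case 1.** Drop the constant label $a$. For small $\varepsilon>0$, put

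$$f'_1=(1-\varepsilon)f_1+\varepsilon f_2,\qquad h'_{b,1}=\frac{(1-\varepsilon)f_1h_{b,1}+\varepsilon f_2h_{b,2}}{f'_1},$$

$$\mu'^c(1)=\frac{\mu^c(1)}{1-\varepsilon},\qquad\mu'^c(2)=\mu^c(2)-\frac{\varepsilon\mu^c(1)}{1-\varepsilon},$$

and leave everything else unchanged. This is a valid model, and substitution shows that it has the same observed densities. With $b=a_2(c)$, its interventional density differs from the true one by

$$\mu^c(1)\,(f_1/f'_1-1)\,(h_{b,1}-h_{b,2}).$$

By Lemma A.1, this continuous function is almost surely not identically zero.

**Case 2.** Let $A(x_1)\subset\mathbb R^s$ be the span of the vectors $(\mu^c(u)f_{a_1(c),u}(x_1))_u$. By hypothesis it is a proper subspace. Fix a context $c_0$. We claim that $\mu^{c_0}\notin A(x_1)$ for almost all $x_1$.

By Lemma A.3, for almost all $x_1$ the numbers $f_{a,u}(x_1)$ are algebraically independent over the field generated by the $\mu^c(u)$. For positive rationals $\lambda_u$, the substitution $f_{a,u}(x_1)\mapsto\lambda_uf_{a,u}(x_1)$ is then a field automorphism, so it preserves linear dependence. If $\mu^{c_0}\in A(x_1)$, it follows that $(\mu^{c_0}(u)/\lambda_u)_u\in A(x_1)$ for all such $\lambda$. These vectors span $\mathbb R^s$, which is a contradiction.

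Take an open interval on which $\dim A(x_1)$ is maximal. There, the orthogonal projection $\nu(x_1)$ of $\mu^{c_0}$ onto $A(x_1)^\perp$ is continuous and almost everywhere nonzero. Let $\chi\not\equiv0$ be continuous with compact support in the interval, and put

$$h'_{b,u}(x_2\mid x_1)=h_{b,u}(x_2\mid x_1)+\varepsilon\,\chi(x_1)\,\nu_u(x_1)\,(x_2-\tfrac12).$$

For small $\varepsilon$, these are positive continuous mechanisms. The observed densities are unchanged because $\nu\perp A$. The interventional density in $c_0$ changes by $\varepsilon\chi\|\nu\|^2(x_2-\frac12)\not\equiv0$. ∎

### A.7 Proof of Corollary 3.5

The uniform error of a $d$-variate empirical distribution function is almost surely $O(\sqrt{\log\log N/N})$ [27]. So $M^*$ is eventually feasible, and the chosen models eventually satisfy $L\le L(M^*)$.

This leaves finitely many graphs and list sizes. For each choice, the weights and the $B$-Lipschitz mechanisms range over a compact set, by the Arzelà–Ascoli theorem.

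Every limit point of the chosen models reproduces the $p^c$ and has $L\le L(M^*)$. By Theorem 3.1, it has the true interventional densities for $I\subseteq J$ almost everywhere, and by continuity everywhere. The densities (1) depend continuously on the weights and mechanisms in the supremum norm. Hence the estimated interventional densities converge uniformly. ∎
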